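# Nested Hidden Tubes: Tight Lower Bounds for Bandit and Stochastic Hidden-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is hidden convex if it becomes convex after a change of variables that the learner does not know. We determine the minimax regret of stochastic bandit optimization of smooth hidden-convex functions on the $d$-dimensional ball. It is $\Theta(d^{2/5}n^{4/5})$ for all horizons $d^2\lesssim n\le e^d$, and at least $n^{4/5-O(1/d)}$ for longer horizons. The $\sqrt n$ regret of convex bandits is therefore unattainable, whatever dependence on the dimension is allowed. The same instances show that $\Theta(1/\varepsilon+\sigma^2/\varepsilon^3)$ stochastic gradients of variance $\sigma^2$ are necessary and sufficient for accuracy $\varepsilon$, already in dimension $\log(1/\varepsilon)$. Hence the known $\varepsilon^{-3}$ rate of stochastic gradient descent has the optimal exponent.

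Each hard function is a convex valley whose floor lies inside nested tubes. Every tube is surrounded by a flat ledge that conceals its position, and the tubes are repeatedly relocated at random. Following one relocation of a tube requires following many relocations of the next narrower tube. The learner must therefore solve order $1/\varepsilon$ estimation problems in sequence.

## 1 Introduction

A learner wants to minimize an unknown function $F$ on the Euclidean unit ball $\mathbb B^d$. In round $t$ it picks $x_t\in\mathbb B^d$, using its earlier observations and its own randomness. We consider two kinds of feedback, each with independent noise:

$$
\text{values: } Y_t=F(x_t)+N(0,1),\qquad\quad \text{gradients: } Y_t=\nabla F(x_t)+N\big(0,\tfrac{\sigma^2}{d}I_d\big).
$$

For $\kappa\ge1$, let $\mathcal F_d(\kappa)$ consist of the $1$-Lipschitz functions with $1$-Lipschitz gradient that can be written as $F=H\circ\Phi$. Here $H$ is convex on a convex set $U$ of diameter at most $2$, and $\Phi:\mathbb B^d\to U$ is a bijection with

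$$
\|x-x'\|\le\kappa\,\|\Phi(x)-\Phi(x')\|.
$$

Up to normalization, this is the smooth hidden-convex class of Fatkhullin, He and Hu [9]. Such structure arises in reinforcement learning, where $\Phi$ sends a policy to its occupancy measure [20], and in revenue management [8]. The minimax regret under value feedback is

$$
\mathfrak R_n^\star(d,\kappa)=\inf_{\text{learner}}\ \sup_{F\in\mathcal F_d(\kappa)}\ \mathbb E\sum_{t=1}^n\big(F(x_t)-\min F\big).
$$

A learner who knows $\Phi$ faces a convex problem and can achieve regret $\widetilde O(\mathrm{poly}(d)\sqrt n)$. Without $\Phi$, local methods still converge globally, but their guarantees are worse than for convex functions. For example, stochastic gradient descent is known to use $\widetilde O(\varepsilon^{-3})$ samples [9], against $O(\varepsilon^{-2})$ in the convex case. Whether this loss is necessary has been open. To our knowledge, the only lower bounds for the class were those inherited from convex functions.

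We show that the loss is necessary and determine its size. Put

$$
Q=\frac{d^2}{\varepsilon^5}\ \text{ for values},\qquad\quad Q=\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^3}\ \text{ for gradients}.
$$

**Theorem 1 (Optimization Lower Bound).** There are universal constants $\kappa_0,c,C>0$ with the following property. Let $d\ge C$, $0<\varepsilon\le c$ and $0\le\sigma\le e^d$. Under either feedback, if a learner makes fewer than $c\,\varepsilon^{C/d}Q$ queries and outputs $\widehat x$, then some $F\in\mathcal F_d(\kappa_0)$ has $\mathbb E[F(\widehat x)-\min F]>\varepsilon$.

**Theorem 2 (Regret Lower Bound).** There are universal constants $c,C>0$ such that, for $d\ge C$ and $n\ge Cd^2$,

$$
\mathfrak R_n^\star(d,\kappa_0)\ge c\,d^{2/5}\,n^{4/5-C/d}.
$$

The factors $\varepsilon^{C/d}$ and $n^{-C/d}$ are constants when $d\ge\log(1/\varepsilon)$ and $n\le e^d$, respectively. In these ranges Theorem 7 matches both bounds up to constants. The lower bounds hold even if the learner is told $H$ and $\Phi$ is a $C^\infty$ diffeomorphism of the ball. Theorem 8 extends them to bi-Lipschitz maps, with an arbitrarily small loss in the exponents.

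### 1.1 Related Work

For convex losses, the regret is $\widetilde O(d^{3/2}\sqrt n)$ in both the stochastic and the adversarial setting [11, 3]. Lower bounds of order $d\sqrt n$ for smooth losses [17] and $d^{4/3}\sqrt n$ for Lipschitz losses [16] concern the dependence on dimension. Theorem 2 shows that hiding the convexity changes the exponent of the horizon.

For hidden-convex losses, Ghai, Lu and Hazan [12] and Barakat et al. [4] analyze online gradient descent. They assume further regularity of the map, and that its Jacobian is compatible with a mirror-descent regularizer. In that setting, [4] obtains bandit regret $O(n^{3/4})$. By Theorem 2, hidden convexity and smoothness of the loss alone do not permit this rate, even for a fixed loss.

Rescaling Theorem 1 gives $\Omega(LD^2/\varepsilon+\sigma^2LD^4/\varepsilon^3)$ gradient queries in logarithmic dimension. Here $L$ is the smoothness and $D=\mathrm{diam}(U)\,\mathrm{Lip}(\Phi^{-1})$. This matches the upper bound of [9] up to logarithms. Taking $\sigma=0$ rules out both accelerated rates and cutting-plane rates of the form $\mathrm{poly}(d,\log(1/\varepsilon))$.

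Lower bounds are known for the related classes of gradient-dominated functions [19, 14], but they do not supply a convexifying map with bounded $\kappa$. Forcing hidden vectors to be found in sequence is the zero-chain method [7, 2], whose standard instances have dimension polynomial in $1/\varepsilon$. Hidden paths and channels also appear in lower bounds for finding stationary points [18, 6, 13].

Our proof uses two ideas that Rajaraman and Han [16] apply to convex bandits. One is to mask the informative part of a function outside a tube whose location is a nuisance parameter. The other is to control the probability of entering that tube through Fisher information. Their tube is a neighborhood of one linear subspace, which can be learned at the $\sqrt n$ rate. The nested relocations, and the map that makes them convex, are what change the exponent here.

### 1.2 Structure and Interpretation of the Lower Bound

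Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and start from the convex valley

$$
V(s,y)=-s+\sqrt{1+\|y\|^2}-1 .
$$

Its floor descends at unit rate. We call $s$ time, although it is unrelated to the learner's rounds.

*Ledges.* Outside a tube around the floor, replace $V$ by a function of $s$ alone. We call this region a ledge. The tube can be shifted sideways across the ledge without changing any value outside the tube. We make every ledge rise with $s$. The function then increases along a fixed family of slanted half-lines leaving the axis, and sliding points along those lines turns it back into a convex function.

*Nesting.* Smoothness forces a deep tube to be wide, and a wide tube can be followed with long steps. We therefore use tubes of radii $1,b,b^2,\dots$, each hidden in a ledge that forms the bottom of the next. Before a tube is relocated, its bottom is raised until the tube disappears. Only the narrower tube inside remains visible. That tube travels to the new position and widens there. To follow it, the learner must know where it started, and it has itself been relocated many times.

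*The resulting cost.* A valley of length $\ell$ contains order $\ell$ relocations at unit scale. After rescaling to the unit ball, the optimality gap is $\varepsilon\asymp1/\ell$, and the narrowest tube has width $\varepsilon$ and depth $\varepsilon^2$. Following it once takes $d^2/\varepsilon^4$ values or $1+\sigma^2/\varepsilon^2$ gradients. Multiplying by $1/\varepsilon$ gives $Q$.

**Proof Organization.** Section 2 defines the hard family, states three lemmas, and derives Theorems 1 and 2. Section 3 proves the lemmas. Section 4 gives the matching algorithm, the bi-Lipschitz extension and the remaining questions.

## 2 Proof of Main Results

**Notation.** The letters $c,C$ denote universal constants, and $\mathrm{poly}(b)$ denotes a bound of the form $b^C$. A function of $(s,\rho)$ is identified with a function on $\mathbb R\times\mathbb R^{d-1}$ by letting $\rho$ be the norm of the second block.

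Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/8]$, $\psi=1$ on $[7/8,\infty)$, and $\psi'\le2$. A quantity is *ramped* from $a$ to $a'$ on $[s_1,s_2)$ if it equals $a+(a'-a)\psi\big(\frac{s-s_1}{s_2-s_1}\big)$ there.

The construction has three parameters:

- a power of two $b\ge b_0$, where $b_0$ is a large universal constant;
- a branching number $m\in\{b/2,2b\}$;
- a depth $J\ge2$.

Set

$$
r_j=b^j,\qquad \ell_{-1}=0,\qquad \ell_j=m\ell_{j-1}+4r_{j+2},\qquad \ell=\ell_{J-1},\qquad N=m^{J-1}.
$$

With $\bar m=\max(m,b)$, summing the recursion gives, for $j\ge0$,

$$
4r_{j+2}\le\ell_j\le8b^2\bar m^{\,j},\qquad \ell_{j+1}\le3b\,\ell_j,\qquad N\le\ell. \tag{1}
$$

**The schedule.** An *episode of level* $j\in\{0,\dots,J-1\}$ is a time interval of length $\ell_j$. If it starts at $s_0$, it initializes

$$
\theta_j=0,\qquad R_j=r_j,\qquad A_j=2r_{j+1}-2s_0 .
$$

These control the presence of a ledge, its inner radius and its height. The episode then passes through five consecutive half-open phases.

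| Phase | Length | Action |
|---|---|---|
| Open | $r_{j+2}$ | Ramp $\theta_j$ to $1$. |
| Run | $m\ell_{j-1}$ | Perform $m$ consecutive episodes of level $j-1$ (none if $j=0$). |
| Lift | $r_{j+2}$ | Ramp $A_j$ to $A_{j+1}$. |
| Move | $r_{j+2}$ | Ramp the offset $o_j\in\mathbb R^{d-1}$ to $r_{j+2}\,\xi/8$, for a fresh $\xi$ uniform on $\mathbb B^{d-1}$. |
| Widen | $r_{j+2}$ | Ramp $R_j$ to $2r_{j+1}$. |

One episode of level $J-1$ occupies $[0,\ell)$. A top level $J$ is active at all times, with $\theta_J=1$, $R_J=r_J$ and $A_J=9\ell$. The offsets $o_0,\dots,o_{J-1}$ are zero for $s\le0$ and keep their values between Moves, including across episodes. They are all ramped back to zero on $[17\ell,18\ell)$.

Number the Moves $1,\dots,K$ in time order, and let $\xi_1,\dots,\xi_K$ be their independent random vectors. Exactly $N$ Moves have level $0$, and Move $K$ has level $J-1$. Only the offsets are random.

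**The straight profile.** At time $s$ the active levels form an interval $\{\iota,\dots,J\}$. Every active level $j>\iota$ has $\theta_j=1$ and $R_j=r_j$. Define

$$
T_j(s)=s+A_j(s),\qquad w_j(s,\rho)=\theta_j(s)\,\psi\Big(\frac{\rho}{R_j(s)}-1\Big),
$$

and apply the masks from the inside out:

$$
g_{\iota-1}=V,\qquad g_j=(1-w_j)g_{j-1}+w_jT_j,\qquad g=g_J. \tag{2}
$$

To close the valley, fix a smooth convex $\chi$ with $\chi(t)=\max(t,0)$ for $|t|\ge1$, and let

$$
\operatorname{smax}(a,a')=a'+\ell\,\chi\big((a-a')/\ell\big).
$$

This function is convex, and its partial derivatives are nonnegative and sum to one. It lies between $\max(a,a')$ and $\max(a,a')+\ell$, and it equals the maximum when $|a-a'|\ge\ell$. With $E_1=2V-2\ell$ and $E_2=2s-7\ell$, put

$$
f=\operatorname{smax}\big(\operatorname{smax}(g,E_1),E_2\big),\qquad H=\operatorname{smax}\big(\operatorname{smax}(V,E_1),E_2\big). \tag{3}
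$$

The function $H$ is convex and $3$-Lipschitz.

**The hard function.** Bend the axis by the map

$$
\Theta(s,z)=\Big(s,\ z+\sum_{j=0}^{J-1}o_j(s)\Big[1-\psi\Big(\frac{2\|z\|}{r_{j+2}}-1\Big)\Big]\Big). \tag{4}
$$

The hard function is $F=f\circ\Theta^{-1}$ on $X=50\ell\,\mathbb B^d$. The first lemma shows that it is well defined and, after rescaling, belongs to our class.

**Lemma 3 (Hidden Convexity and Smoothness).** For every value of $\xi_1,\dots,\xi_K$, we have $F=H\circ\Phi$ for a smooth diffeomorphism $\Phi$ of $X$. Its inverse is $\kappa_0$-Lipschitz for a universal $\kappa_0$. On $X$,

$$
\|\nabla F\|\le\mathrm{poly}(b)\,\ell,\qquad \|\nabla^2F\|_{\rm op}\le\mathrm{poly}(b).
$$

If $m=b/2$, then $\Phi$ is $\mathrm{poly}(b)$-Lipschitz.

The second lemma says that a learner who knows $\xi_1,\dots,\xi_{k-1}$ can obtain information about $\xi_k$, but is very unlikely to see any later vector. Write $\mathcal O(x)=(F(x),\nabla F(x))$ and $q=(24/b)^{d-1}$.

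**Lemma 4 (Masking).** For each $k\le K$ there is a function $\mathcal O_k(x)$, depending only on $x$ and $\xi_{\le k}$, such that the following hold for every fixed $x\in X$.

1. $\mathbb P\big(\mathcal O_k(x)\ne\mathcal O(x)\mid\xi_{<k}\big)\le q$.
2. If Move $k$ has level $0$, then $\mathcal O_k(x)$ is smooth in $\xi_k$, with derivative of operator norm at most $\mathrm{poly}(b)$.
3. $\mathbb P\big(F(x)<-\ell\mid\xi_{<K}\big)\le q$, whereas $\min_XF\le-2\ell$ always.

The third lemma limits how quickly $\xi_k$ can be learned. It is an instance of the known comparison between mutual information and Fisher information through a logarithmic Sobolev inequality; see [1].

**Lemma 5 (Information about One Move).** Let $\xi$ be uniform on $\mathbb B^{d-1}$. Suppose $Y_i=\mu(x_i,\xi)+N(0,\tau^2I)$ with independent noise, where $x_i$ is a function of $Y_1,\dots,Y_{i-1}$. If $\mu$ is smooth in $\xi$ and $\|D_\xi\mu\|_{\rm F}\le B$, then

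$$
I(\xi;Y_1,\dots,Y_t)\le\frac{tB^2}{2d\tau^2}.
$$

### 2.1 Lower Bound under the Prior

Choose $L=b^{C_0}$ at least as large as every $\mathrm{poly}(b)$ bound in Lemmas 3 and 4, and define

$$
\widetilde F(x)=\frac{F(50\ell x)}{2500L\ell^2},\qquad \Delta=\frac1{2500L\ell}.
$$

By Lemma 3, $\widetilde F\in\mathcal F_d(\kappa_0)$. Set $n_0=d^2\ell^4$ for values and $n_0=\lfloor1+\sigma^2\ell^2\rfloor$ for gradients.

**Theorem 6 (Lower Bound under the Prior).** Suppose $d\ge2$ and $Nn_0\le b^{(d-1)/4}$. For every learner, with probability at least $3/4$, each of its first $Nn_0/4$ queries satisfies $\widetilde F(x_t)-\min\widetilde F\ge\Delta$.

*Proof.* We identify a query $x$ with the point $50\ell x\in X$. Answering *from* $\mathcal O_k$ means returning its rescaled value or gradient component, plus noise. For large $b_0$ we have $q\le b^{-(d-1)/2}$, and so

$$
Nn_0q\le b^{-(d-1)/4}\le1/8. \tag{5}
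$$

*A modified experiment.* Let $k_1<\dots<k_{N/2}$ be the indices of the first, third, fifth, … Moves of level $0$. Then $k_{i+1}\ge k_i+2$ and $k_{N/2}+1<K$. Run the learner through $N/2$ stages, letting it repeat its last query if it stops early. In stage $i$, answer from $\mathcal O_{k_i+1}$. End the stage after $n_0$ queries, or immediately after a query $x$ with $\mathcal O_{k_i+1}(x)\ne\mathcal O_{k_i}(x)$, whichever comes first.

The *shadow run* of stage $i$ starts from the same state and uses the same noise, but answers $n_0$ queries from $\mathcal O_{k_i}$. The queries of stage $i$ are an initial segment of its shadow queries. The shadow queries are functions of $\xi_{\le k_i}$, the noise and the learner's random seed.

By parts 1 and 3 of Lemma 4, each shadow query $x$ therefore satisfies

$$
\mathcal O_{k_i+1}(x)=\mathcal O(x)\quad\text{and}\quad F(x)\ge-\ell,
$$

except with probability $2q$. Take a union bound and use (5). With probability at least $7/8$, the modified experiment agrees with the true one throughout, and all its queries have suboptimality at least $\Delta$.

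*Most stages have full length.* Condition on the seed, the history before stage $i$, and $\xi_{<k_i}$. The vectors $\xi_{\ge k_i}$ retain their prior law. Let $Y$ be the first $n_0-1$ shadow responses, which determine all $n_0$ shadow queries.

By part 2 of Lemma 4, we may apply Lemma 5 with $B=\ell^{-2}$ and $\tau=1$ for values. For gradients we use $B=\sqrt d/\ell$ and $\tau^2=\sigma^2/d$. In both cases,

$$
I(\xi_{\ge k_i};Y)=I(\xi_{k_i};Y)\le d/2.
$$

If $\sigma=0$, then $Y$ is empty and this bound is immediate.

Let $\mathcal E$ be the event that $\mathcal O_{k_i}$ and $\mathcal O_{k_i+1}$ differ at some shadow query. If $Y$ were independent of $\xi_{\ge k_i}$, part 1 of Lemma 4 would bound its probability by $2n_0q\le b^{-(d-1)/4}$. Data processing for relative entropy, applied to the indicator of $\mathcal E$, gives

$$
\mathbb P(\mathcal E)\le\frac{d/2+\log2}{\frac{d-1}{4}\log b}\le\frac1{16}
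$$

for large $b_0$. A stage has fewer than $n_0$ queries only on $\mathcal E$. By Markov's inequality, with probability at least $7/8$ at least $N/4$ stages have full length. Intersecting the two events proves the theorem. ∎

### 2.2 Completing the Proofs

**Proof of Theorem 1.** Let $b\ge b_0$ be the smallest power of two with $b^{(d-1)/4}\ge Q$, and take $m=2b$. Since $Q\le2e^{2d}\varepsilon^{-5}$, we have $b\le C\varepsilon^{-40/d}$.

For $J=2$ we have $\Delta\ge1/\mathrm{poly}(b)$. This is at least $2\varepsilon$ when $d$ is large and $\varepsilon$ is small. Choose the largest $J$ with $\Delta\ge2\varepsilon$. By (1),

$$
\frac1{\mathrm{poly}(b)\,\varepsilon}\le\ell\le\frac1\varepsilon,\qquad \frac{\ell}{8b^2}\le N\le\ell.
$$

Hence $Nn_0\le Q$, so Theorem 6 applies. Moreover,

$$
Nn_0/4\ge Q/\mathrm{poly}(b)\ge c_1\varepsilon^{C_1/d}Q \tag{6}
$$

for universal constants $c_1\le1$ and $C_1$. The number $Nn_0/4$ is an integer. If the learner makes fewer queries than this, regard $\widehat x$ as one more query. Its expected error under the prior is at least $\frac34\Delta>\varepsilon$, so its expected error exceeds $\varepsilon$ on some instance. ∎

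**Proof of Theorem 2.** Assume $d\ge C_1$ and put $\varepsilon=(c_1d^2/n)^{1/(5-C_1/d)}$. This is small enough for the preceding proof when $n\ge Cd^2$. By (6), $n\le Nn_0/4$. Theorem 6 then gives expected regret at least $n\varepsilon$. Since $1/(5-C_1/d)\le1/5+C_1/d$,

$$
n\varepsilon\ge c\,d^{2/5}n^{4/5-C_1/d}.\qquad\blacksquare
$$

## 3 Proofs of Main Lemmas

### 3.1 Proof of Lemma 3

We establish the required properties of $f$, construct a map $S$ with $f=H\circ S$, and compose it with $\Theta^{-1}$.

**Smoothness across episodes.** Near the start of an episode of level $j$, we have $w_j=0$. Near its end, $w_j=0$ for $\rho\le2r_{j+1}$, while $w_{j+1}=1$ for $\rho\ge2r_{j+1}$. In either case, deleting level $j$ from (2) does not change $g$. Also $g=V$ for $\rho\le1$. Thus $g$ and $f$ are smooth on $\mathbb R^d$, and $f=H$ for $\rho\le1$.

**Monotonicity.** Call a function $u(s,\rho)$ *monotone* at a point if

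$$
\partial_\rho u\ge0,\qquad \partial_su+5\partial_\rho u\ge1. \tag{7}
$$

The functions $V$, $E_1$ and $E_2$ are monotone for $\rho\ge1/2$, since there $\partial_\rho V\ge1/\sqrt5$. For $s\ge-4\ell$, the schedule gives the following at the active levels:

$$
T_j'\ge1,\qquad T_j+s\ge2r_{j+1},\qquad T_j\le T_{j+1}\ \ (j<J). \tag{8}
$$

The last inequality holds because an episode starts after its parent, and Lift only raises $A_j$ as far as $A_{j+1}$.

We also have $\partial_\rho w_j\ge0$ and

$$
(\partial_s+5\partial_\rho)w_j=\theta_j'\,\psi+\frac{\theta_j\,\psi'}{R_j}\Big(5-\frac{\rho R_j'}{R_j}\Big)\ge0,
$$

because $R_j'\le1$ and $\rho\le2R_j$ wherever $\psi'\neq0$. Any directional derivative $D$ satisfies

$$
Dg_j=(1-w_j)Dg_{j-1}+w_jDT_j+(T_j-g_{j-1})Dw_j .
$$

So if $g_{j-1}$ is monotone and at most $T_j$ at a point, then so is $g_j$.

By (8), $V\le T_\iota$ for $\rho\le2r_{\iota+1}$. For $j>\iota$, and for $j=J$, we have $g_j=T_j$ on $\rho\ge2r_j$. Induction on $j$ now shows, for $s\ge-4\ell$, that

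$$
-s\le g\le T_J,\qquad g\text{ is monotone for }\rho\ge1/2. \tag{9}
$$

**Behavior far from the tubes.** If $s\le-4\ell$, then $V\ge4\ell$ and $E_1\ge T_J+\ell$. If $s>-4\ell$ and $E_1\ge T_J+\ell$, then again $V\ge4\ell$. In both cases $E_1\ge\max(V,g)+\ell$, so both inner smooth maxima in (3) equal $E_1$, and $f=H$.

In the remaining case, $s>-4\ell$ and $E_1<T_J+\ell$. Then $V\le T_J$ and $\rho<\frac32s+6\ell+1$. If also $s\ge19\ell$, both inner smooth maxima are at most $T_J+2\ell\le E_2-\ell$, so $f=H=E_2$.

It follows that $f=H$ outside $40\ell\,\mathbb B^d$. Since $\operatorname{smax}$ preserves (7), both $f$ and $H$ are monotone on all of $\{\rho\ge1/2\}$.

For later use, note that $r_{J+1}\le\ell/4$. Together with (9), this gives

$$
f=\operatorname{smax}(g,E_2)\quad\text{if } s\ge0 \text{ and } \rho\le r_{J+1}. \tag{10}
$$

If moreover $s\ge17\ell$, the right side of (10) equals $E_2$.

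**Derivative bounds.** Work in $X$. If $\rho\le r_\iota$ then $g=V$, and if $\rho\ge2r_J$ then $g=T_J$. Otherwise $r_i\le\rho\le r_{i+1}$ for some $i\ge\iota$. At such a point (2) involves only $V$ and the active levels among $i-1$ and $i$.

For these levels, (1) gives $|T_j-V|\le\mathrm{poly}(b)\,\bar m^i$. For $p=1,2$, the $p$-th derivatives of $w_j$ are at most $\mathrm{poly}(b)\,r_i^{-p}$, and those of $T_j$ are at most $\mathrm{poly}(b)\,\bar m^ir_i^{-p}$. The first two derivatives of $V$ are bounded. The product rule gives

$$
\|\nabla g\|\le\mathrm{poly}(b)\,(\bar m/b)^i,\qquad \|\nabla^2g\|_{\rm op}\le\mathrm{poly}(b)\big(1+(\bar m/b^2)^i\big).
$$

Now $(\bar m/b)^i\le2^i\le\sqrt\rho$, and the second derivatives of $\operatorname{smax}$ are $O(1/\ell)$. Therefore, on $X$,

$$
\|\nabla f\|\le\mathrm{poly}(b)\sqrt{1+\rho},\qquad \|\nabla^2f\|_{\rm op}\le\mathrm{poly}(b). \tag{11}
$$

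If $m=b/2$, then $\bar m=b$ and $\|\nabla f\|\le\mathrm{poly}(b)$.

**The convexifying map.** For $a\in\mathbb R$ and $\rho\ge1/2$, let $f_a(\rho)=f(a+\rho/10,\rho)$, and define $H_a$ in the same way. By (7),

$$
10f_a'=\partial_sf+10\partial_\rho f\ge\max\{1,|\partial_sf|\}, \tag{12}
$$

and likewise for $H$. The functions $f_a$ and $H_a$ agree on $[1/2,1]$ and increase to infinity. Hence $\rho'=H_a^{-1}(f_a(\rho))$ is well defined. For unit vectors $e$, set

$$
S\big(a+\rho/10,\ \rho e\big)=\big(a+\rho'/10,\ \rho'e\big).
$$

This is the identity for $1/2\le\rho\le1$, and we extend it by the identity to $\rho<1/2$. By the implicit function theorem, $S$ is a smooth diffeomorphism of $\mathbb R^d$, and $f=H\circ S$. It fixes every point where $f=H$, so it maps $X$ onto $X$.

Write the inverse relation as $\rho=\phi(a,\rho')$. Differentiating $f_a(\phi)=H_a(\rho')$ gives

$$
\partial_{\rho'}\phi=\frac{H_a'}{f_a'},\qquad \partial_a\phi=\frac{\partial_sH-\partial_sf}{f_a'}.
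$$

Both are bounded by a universal constant, by (12) and $\|\nabla H\|\le3$. Since $\phi(a,1/2)=1/2$, the angular stretch $\phi/\rho'$ is bounded too. Thus $\|DS^{-1}\|\le C$. When $m=b/2$, exchanging the roles of $f$ and $H$ gives $\|DS\|\le\mathrm{poly}(b)$.

**The bending map.** Let $\Theta_s$ denote the second component of (4). Its cutoffs vary on the disjoint shells $r_{j+2}/2\le\|z\|\le r_{j+2}$, with slopes at most $4/r_{j+2}$. Since $\|o_j\|\le r_{j+2}/8$,

$$
\|D_z\Theta_s-I\|\le1/2. \tag{13}
$$

So each $\Theta_s$ is a diffeomorphism, and so is $\Theta$. It is the identity outside $\{0\le s\le18\ell,\ \|z\|\le r_{J+1}\}$, and therefore preserves $X$.

The schedule gives $\sum_j\|o_j'\|\le1$ and $\|o_j''\|\le C/r_{j+2}$. Consequently,

$$
\|D\Theta\|+\|D\Theta^{-1}\|\le C,\qquad \|D^2\Theta(s,z)\|\le C\!\!\sum_{j:\,r_{j+2}\ge\|z\|}\!\!r_{j+2}^{-1}\le\frac{C}{1+\|z\|}. \tag{14}
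$$

Take $\Phi=S\circ\Theta^{-1}$. The Lipschitz claims follow from the bounds on $S$ and $\Theta$. The bounds on $\nabla F$ and $\nabla^2F$ follow from (11), (14) and the chain rule. ∎

### 3.2 Proof of Lemma 4

Fix $k$ and $x=(s,y)$, and let $e_k$ be the time at which Move $k$ ends. Put

$$
z=\Theta_s^{-1}(y),\qquad \gamma(s)=\Theta_s(0)=\sum_jo_j(s).
$$

The point $\gamma(s)$ is the position of the valley floor. It is a linear combination of $\xi_1,\dots,\xi_K$ with deterministic coefficients.

**Early and late times.** If $s\le e_k$, then $\mathcal O(x)$ depends only on $\xi_{\le k}$. If $s\ge17\ell$, then $f(s,\cdot)$ is constant on $[0,r_{J+1}]$, so $F=f$ there and $\mathcal O(x)$ is deterministic. In both cases set $\mathcal O_k(x)=\mathcal O(x)$.

**Intermediate times.** Suppose $e_k<s<17\ell$. Among the Moves of index at least $k$ that have started by time $s$, let $j$ be the highest level. Let $k'$ be the last of these Moves with level $j$. We claim that there is a deterministic radius $r$ with two properties:

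- (a) $f(s,\cdot)$ is constant on $[r,r_{j+2}]$;
- (b) some $\xi_i$ with $i\ge k$ has coefficient at least $br/16$ in $\gamma(s)$.

By (10), it is enough to check (a) for $g$. There are two cases.

*Move $k'$ has ended.* Take $r=2r_{j+1}$. The enclosing level $j+1$ has not begun its own Move, so $\theta_{j+1}=1$ and $R_{j+1}=r_{j+1}$. Thus $g=T_{j+1}$ on $[r,r_{j+2}]$. Also $o_j(s)=r_{j+2}\xi_{k'}/8$, which gives (b).

*Move $k'$ is in progress.* Then $k'>k$. Take $r=2r_j$. The Lift has made $T_j=T_{j+1}$, while $\theta_j=1$ and $R_j=r_j$. So again $g=T_{j+1}$ on $[r,r_{j+2}]$. If $j\ge1$, Move $k'-1$ belongs to the last subepisode, and $o_{j-1}(s)=r_{j+1}\xi_{k'-1}/8$. If $j=0$, Move $k'-1$ also has level $0$, and $o_0(s)$ is a convex combination of $r_2\xi_{k'-1}/8$ and $r_2\xi_{k'}/8$. Either way (b) holds.

Let $\overline\Theta$ be the map (4) with $o_0,\dots,o_j$ deleted. By the choice of $j$, the map $\overline\Theta_s$ depends only on $\xi_{<k}$. The bijections $\Theta_s$ and $\overline\Theta_s$ agree outside the open ball of radius $r_{j+2}$, so they send that ball to the same set. With (a), this yields

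$$
F(s,y)=f\Big(s,\ \max\big\{\|\overline\Theta_s^{-1}(y)\|,\ r_{j+2}\big\}\Big)\qquad\text{whenever }\|z\|>r. \tag{15}
$$

The indices $j,k'$ and the radius $r$ stay the same on some interval $[s,s+\eta)$. On that interval the right side of (15) is smooth, by (a). Define $\mathcal O_k(x)$ to be its value and gradient, taking the $s$-derivative from the right. If $\|z\|>r$, then (15) holds on a one-sided neighborhood of $x$, and so $\mathcal O_k(x)=\mathcal O(x)$.

If instead $\|z\|\le r$, then $\|y-\gamma(s)\|\le3r/2$ by (13). Given all the vectors other than $\xi_i$, property (b) confines $\xi_i$ to a ball of radius $24/b$. This has probability at most $q$, proving part 1.

**Dependence on $\xi_k$.** The function $\mathcal O_k(x)$ depends on $\xi_k$ only when $s$ lies in the closed time interval of Move $k$, where it equals $\mathcal O(x)$. If this Move has level $0$, the derivatives of $\Theta$ and $D\Theta$ in $\xi_k$ are at most $Cb^2$. They vanish unless $\|z\|\le b^2$. Differentiate the identities

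$$
\Theta(s,z)=x,\qquad F(x)=f(s,z),\qquad \nabla F(x)=D\Theta(s,z)^{-\top}\nabla f(s,z)
$$

with respect to $\xi_k$. Applying (11) and (14) on $\|z\|\le b^2$ proves part 2.

**Low values.** Suppose $F(x)<-\ell$. We have $f\ge\max(g,E_1,E_2)$, and $E_1>0$ for $s\le-4\ell$. Together with (9), this forces $\ell<s<3\ell$. It also forces $\|z\|<2r_J$, because otherwise $g=T_J>0$. Hence $\|y-\gamma(s)\|\le3r_J$. The coefficient of $\xi_K$ in $\gamma(s)$ is $r_{J+1}/8$, so this event has conditional probability at most $q$.

Finally, $f(2\ell,0)=-2\ell$ and $\Theta(2\ell,0)\in X$. This proves part 3. ∎

### 3.3 Proof of Lemma 5

The uniform probability measure on the unit sphere of $\mathbb R^{d+1}$ satisfies the logarithmic Sobolev inequality [15]

$$
\operatorname{Ent}(u^2)\le\frac2d\,\mathbb E\|\nabla u\|^2,\qquad\text{where }\operatorname{Ent}(v)=\mathbb E[v\log v]-\mathbb E v\,\log\mathbb E v .
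$$

Its projection onto the first $d-1$ coordinates is uniform on $\mathbb B^{d-1}$. The projection is $1$-Lipschitz, so the law of $\xi$ satisfies the same inequality.

Let $p(y\mid\xi)$ be the density of $Y=(Y_1,\dots,Y_t)$. Apply the inequality to $u=\sqrt{p(y\mid\cdot)}$ and integrate over $y$:

$$
I(\xi;Y)\le\frac1{2d}\,\mathbb E\|\nabla_\xi\log p(Y\mid\xi)\|^2 .
$$

The score equals $\tau^{-2}\sum_iD_\xi\mu(x_i,\xi)^\top\big(Y_i-\mu(x_i,\xi)\big)$. Given $\xi$, its terms are martingale differences, each with second moment at most $B^2/\tau^2$. Summing proves the lemma. ∎

## 4 Discussion

### 4.1 Tightness of the Lower Bounds

Projected gradient descent with growing batches matches both lower bounds on the whole class. The analysis combines the comparison point used in [20, 9] with spherical gradient estimates [10].

**Theorem 7 (Matching Upper Bounds).** For every $\kappa\ge1$ and $\varepsilon\in(0,1)$, expected error $\varepsilon$ is achievable on $\mathcal F_d(\kappa)$ with $C_\kappa Q$ queries, under either feedback. The constant $C_\kappa$ depends only on $\kappa$. Moreover, for $n\ge d^2$,

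$$
\mathfrak R_n^\star(d,\kappa)\le C\kappa^2d^{2/5}n^{4/5}.
$$

*Proof.* Start at $x_1=0$. Given a gradient estimate $v_k$, let $x_{k+1}$ minimize $\langle v_k,x-x_k\rangle+\|x-x_k\|^2$ over the ball. Write $\eta_k=v_k-\nabla F(x_k)$. For every $z\in\mathbb B^d$, smoothness and Young's inequality give

$$
\begin{aligned}
F(x_{k+1})&\le F(x_k)+\langle v_k,x_{k+1}-x_k\rangle+\|x_{k+1}-x_k\|^2+\tfrac12\|\eta_k\|^2\\
&\le F(x_k)+\langle v_k,z-x_k\rangle+\|z-x_k\|^2+\tfrac12\|\eta_k\|^2\\
&\le F(z)+2\|z-x_k\|^2+\|\eta_k\|^2 .
\end{aligned}
$$

Let $x^\star$ minimize $F$. Take $\alpha=2/(k+1)$ and $z=\Phi^{-1}\big((1-\alpha)\Phi(x_k)+\alpha\Phi(x^\star)\big)$. Then $\|z-x_k\|\le2\kappa\alpha$. By convexity of $H$, the error $\Delta_k=\mathbb E[F(x_k)-F(x^\star)]$ satisfies

$$
\Delta_{k+1}\le(1-\alpha)\Delta_k+8\kappa^2\alpha^2+\mathbb E\|\eta_k\|^2 .
$$

If $\mathbb E\|\eta_k\|^2\le6/k^2$, multiplying by $k(k+1)$ and telescoping gives $\Delta_k\le C\kappa^2/k$.

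With gradient feedback, it suffices to average $\lceil1+\sigma^2k^2\rceil$ responses.

With value feedback, put $\delta=1/k$, draw a uniform unit vector $u$, and query $(1-\delta)x_k\pm\delta u$. From the two responses form $\frac d{2\delta}(Y^+-Y^-)u$. By the divergence theorem, its mean is the average of $\nabla F$ over the ball of radius $\delta$ about $(1-\delta)x_k$. This mean is within $2\delta$ of $\nabla F(x_k)$. The second moment of the estimate is at most $2d^2k^2$, so averaging $d^2k^4$ copies gives $\mathbb E\|\eta_k\|^2\le6/k^2$.

Summing the batch sizes over $k\le C\kappa^2/\varepsilon$ proves the query bounds. Each value query of iteration $k$ lies within $2/k$ of $x_k$, so it has expected regret at most $C\kappa^2/k$. At most $k_n=C(n/d^2)^{1/5}$ iterations begin by round $n$. The regret is therefore at most $C\kappa^2d^2k_n^4$, as claimed. ∎

### 4.2 Extension to Bi-Lipschitz Maps

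The definition of hidden convexity bounds only the Lipschitz constant of $\Phi^{-1}$. Bounding that of $\Phi$ as well does not restore the convex rates.

**Theorem 8 (Bi-Lipschitz Lower Bounds).** For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Restrict $\mathcal F_d(\kappa_0)$ to maps $\Phi$ that are $C_\delta$-Lipschitz.

- If $\varepsilon\le c_\delta$, $d\ge\log(1/\varepsilon)$ and $\sigma\le e^d$, then expected error $\varepsilon$ requires $c_\delta\,\varepsilon^\delta Q$ queries.
- If $C_\delta d^2\le n\le e^d$, then the minimax regret is at least $c_\delta\,d^{2/5}n^{4/5-\delta}$.

*Proof.* Fix a power of two $b\ge\max(b_0,2^{1/\delta},e^{64})$ and take $m=b/2$. Lemma 3 bounds the Lipschitz constant of $\Phi$ by $\mathrm{poly}(b)$. Choose the largest $J$ with $\Delta\ge2\varepsilon$, so that $c_\delta/\varepsilon\le\ell\le1/\varepsilon$. Then

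$$
Nn_0\le Q\le e^{8d}\le b^{(d-1)/4},
$$

and Theorem 6 applies. By (1),

$$
N=(b/2)^{J-1}\ge\big(\ell/(8b^2)\big)^{1-\delta}.
$$

Hence $Nn_0/4\ge c_\delta\varepsilon^\delta Q$, which proves the first claim.

For the second, take $\varepsilon=(c_\delta d^2/n)^{1/(5-\delta)}$. When $C_\delta$ is large, the assumed range of $n$ makes $\varepsilon$ small enough and ensures $\log(1/\varepsilon)\le d$. Theorem 6 gives regret at least $n\varepsilon$, which is the stated bound after decreasing $c_\delta$. ∎

### 4.3 Limitations of the Construction and Open Questions

1. *Higher regularity of the map.* Our functions have uniformly bounded Hessians, but we do not bound the second derivatives of $\Phi$ uniformly in $\varepsilon$. The results therefore do not determine the minimax regret under the additional assumptions of [12, 4].
2. *Small dimension.* In fixed dimension, Theorems 2 and 7 place the regret exponent between $4/5-O(1/d)$ and $4/5$. We have not optimized the constants, and the exact exponent for each $d$ remains open.
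3. *Shared noise.* The noise in our model is independent across queries. Oracles that evaluate one smooth sample function at several points permit variance reduction [14] and are not covered.
4. *Adversarial losses.* Theorem 2 also applies to noisy adversarial losses with a common hidden map, but the proof of Theorem 7 needs a fixed loss. For convex losses, the two settings have the same exponent in $n$ [5]. We do not know whether this remains true under hidden convexity.

## References

[1] E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[3] A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

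[4] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[5] S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. *Journal of the ACM*, 2021.

[6] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[7] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[8] X. Chen, N. He, Y. Hu and Z. Ye. Efficient algorithms for a class of stochastic hidden convex optimization and its applications in network revenue management. arXiv:2205.01774.

[9] I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[10] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

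[11] H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[12] U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

[13] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

[14] S. Masiha, S. Salehkaleybar, N. He, N. Kiyavash and P. Thiran. Complexity of minimizing projected-gradient-dominated functions with stochastic first-order oracles. arXiv:2408.01839.

[15] C. Mueller and F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *Journal of Functional Analysis*, 1982.

[16] N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[17] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

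[18] S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

[19] P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

[20] J. Zhang, A. Koppel, A. S. Bedi, C. Szepesvári and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.
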